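\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}

\title{\bfseries Optimal Koopman Closure of Soft State Abstractions:\\ An Exact Rate--Distortion Law for Chaotic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A soft state abstraction can agree with its reference labels and still admit no accurate linear predictor. Existing certificates detect this for a given abstraction. We determine the error of the best abstraction. For any invertible ergodic system whose labels have entropy rate $h>0$, we minimize the relative one-step root-mean-square error over all non-collapsed simplex-valued maps with $C$ coordinates and all matrices of spectral norm at most one. When the coordinates respect the labels, the minimum is asymptotic to $\pi h/(2\log C)$. For hard abstractions it is asymptotic to $\sqrt{h/\log C}$. More generally, we find the exact leading constant at every level of label distortion and every norm limit $1+\theta/\log C$. It is the value of a one-dimensional variational problem that involves the dynamics only through Shannon's rate--distortion function. For fine reference partitions and norm limit one, the trade-off is a single explicit curve scaled by the Kolmogorov--Sinai entropy. The constant $\pi/2$ remains optimal among signed localized dictionaries. For a fixed norm limit $1<\kappa\le e^{h/2}$, the logarithmic law gives way to the power law $C^{-(\log\kappa)/h+o(1)}$.
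\end{abstract}

\section{Introduction}
Many forecasting methods for nonlinear systems look for coordinates that a matrix can propagate. A soft state abstraction uses coordinates that are nonnegative, sum to one, and are attached to classes of states (Singh et al., 1995; Mardt et al., 2018). Kumar and Kargaran (2026a) showed how data can prove that a given abstraction has no accurate linear predictor of prescribed spectral norm. In that event they suggest changing the representation or the norm limit. They also point out that their bounds cannot say whether any such change will succeed.

Suppose that the dynamics are chaotic. If the coordinates reveal the current label and a stable matrix propagates them well for $T$ steps, then they also reveal the next $T$ labels. About $e^{hT}$ label sequences are likely. A fixed number of coordinates should therefore force some error, however the coordinates are constructed.

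We ask how large that error is when both the representation and the matrix are chosen optimally. We answer this to leading order, with the exact constant, for every invertible ergodic system with positive label entropy. No smoothness, hyperbolicity or mixing is assumed.

\subsection{From an information budget to a closure error}
One index out of $C$ can name a likely label sequence of length $T\approx(\log C)/h$, together with a position in that sequence. A hard abstraction can follow the sequence without error until it runs out. It must then jump to a new sequence that the matrix could not have predicted. Its mean squared error is about $1/T$.

A soft abstraction can introduce the new sequence gradually. Let the sequence have weight $w_t$ at position $t$. A matrix of norm one can lower a weight but cannot raise it, so the squared error is $\sum_t(w_{t+1}-w_t)_+^2$. The choice $w_t=\sin(\pi t/2T)$ gives relative root-mean-square error about $\pi/(2T)$. If some label distortion is allowed, the index can describe a longer sequence, with more accuracy where the weight is large.

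The main work is to prove that nothing does better. A general matrix may have negative entries and may mix all coordinates, and a general abstraction need not store label sequences in any visible way.

\subsection{Abstractions and the prediction task}
Let $F$ be an invertible ergodic measure-preserving map of a standard probability space $(\X,\mu)$. Fix a measurable label map $y:\X\to\Y=\{1,\dots,m\}$. We assume that the process $y_t=y(F^tx)$, $x\sim\mu$, has entropy rate $h>0$. Fix a distortion $d:\Y^2\to[0,1]$ that vanishes exactly on the diagonal, and let $d_{\min}$ be its least positive value. Examples are Hamming distortion and a normalized distance between class centers.

A \emph{soft abstraction of size $C$} is a measurable map $\Phi:\X\to\Delta_C$ into the probability simplex, together with a tag $\ell(c)\in\Y$ for each coordinate. Many coordinates may share a tag. For $B\in\RR^{C\times C}$, define
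\begin{equation}\label{eq:defs}
\begin{gathered}
s(\Phi)=\E\|\Phi(x)\|^2,\qquad
a(\Phi)=\frac{1}{s(\Phi)}\,\E\sum_{c=1}^C d(y(x),\ell(c))\,\Phi_c(x)^2,\\
\eps(\Phi,B)^2=\frac{1}{s(\Phi)}\,\E\|\Phi(Fx)-B^\top\Phi(x)\|^2 .
\end{gathered}
\end{equation}
The \emph{label distortion} $a(\Phi)$ is zero exactly when each coordinate vanishes almost everywhere outside its tagged class. The quantity $\eps^2$ is the population version of the relative error $E_1$ of Kumar and Kargaran (2026a). We study
\begin{equation}\label{eq:opt}
\eps_C(\kappa,a,\rho)=\inf\{\eps(\Phi,B):\ \|B\|_2\le\kappa,\ a(\Phi)\le a,\ s(\Phi)\ge\rho\},
\end{equation}
where the infimum includes all soft abstractions of size $C$.

The condition $s(\Phi)\ge\rho>0$ excludes collapse to diffuse weights. It holds whenever the normalized coordinate variance $(s-\|\E\Phi\|^2)/(1-\|\E\Phi\|^2)$ used by Kumar and Kargaran is at least $\rho$. The triangle inequality gives $\eps\ge1-\kappa$, so small errors require $\kappa$ to be near one or larger.

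\subsection{Contributions and scope}
\textbf{The optimal error.}
Theorem~\ref{thm:main} identifies the limit of $\eps_C\log C$ for every distortion level and every norm limit $1+\theta/\log C$. The limit is taken as $C\to\infty$ and then $\rho\downarrow0$, and the lower bound holds for each $\rho>0$. Proposition~\ref{prop:hard} solves the same problem for hard abstractions. At norm limit one, soft weights square the order of the attainable error.

\textbf{Signed dictionaries.}
Theorem~\ref{thm:dict} extends the sharp bound at vanishing distortion to real-valued dictionaries. Signs and higher local polynomial degree do not improve the constant $\pi/2$.

\textbf{Explicit consequences.}
Corollary~\ref{cor:universal} gives the universal curve for fine partitions. Corollary~\ref{cor:power} gives the exact exponent for fixed norm limits above one. Remark~\ref{rem:cert} gives a finite-sample certificate that covers all representations at once.

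\subsection{Related work and positioning}
\paragraph{Certificates for a given representation.}
Kumar and Kargaran (2026a, 2026b) bound from below the risk of linear and Lipschitz predictors once the representation is fixed. M\"uller et al.\ (2025) study the limits of such bounds for general model classes. Conradie et al.\ (2026) measure the failure of Koopman invariance of a given dictionary by principal angles. In \eqref{eq:opt}, the representation itself is optimized.

\paragraph{Entropy and model size.}
The closest results are those of Hauser and H\"olz (2025) and Delimpaltadakis and Gleizer (2025). Hauser and H\"olz show that a hard partition that predicts sufficiently accurately for $K$ steps has at least about $e^{Kh}$ cells. Their tolerance depends on the number of cells, and their bound for general subspaces is linear in $K$. Delimpaltadakis and Gleizer derive rate--distortion lower bounds for hard, set-valued abstractions at a fixed horizon and show tightness in examples. Rate--distortion theory has also been used to design abstractions (Abel et al., 2019). These works do not determine the optimal linear closure error of soft coordinates.

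\paragraph{Operator theory and quantum information.}
Voiculescu (1991; see also 2018, Section 8) showed that entropy controls, up to universal constants, how nearly finite-rank approximate identities can commute with both the Koopman operator and a partition. He uses the Macaev norm, which grows like the logarithm of the rank on projections. This is a precedent for the scale $h/\log C$. Slowly varying weights along long orbit segments go back to Berg (1975). Lemma~\ref{lem:nil} is in the spirit of the inequality of Haagerup and de la Harpe (1992) for nilpotent contractions. The dimension count in Proposition~\ref{prop:finite} follows Nayak's (1999) bound for quantum encodings.

\subsection{Notation and standard results}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $\ee^c$ is a basis vector. Throughout,
\[
N=\log C,\qquad A=B^\top,\qquad \phi_t=\Phi(F^tx),
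\]
and $D_k$ is the projection onto the coordinates tagged $k$. We write $\mu_n$ for the law of $y_0^{n-1}=(y_0,\dots,y_{n-1})$ and $\bar d(v,u)=n^{-1}\sum_td(v_t,u_t)$ for words of length $n$. The rate--distortion function is
\[
R(\alpha)=\lim_{n\to\infty}\tfrac1n\min\{I(y_0^{n-1};U):\ \E\,\bar d(y_0^{n-1},U)\le\alpha\},
\]
where $U$ takes values in $\Y^n$. It is convex, nonincreasing and continuous on $[0,\infty)$, with $R(0)=h$ and $R(1)=0$. We use the following published results.

\begin{itemize}
\item[(S)] \emph{Shannon--McMillan theorem.} $-n^{-1}\log\mu_n(y_0^{n-1})\to h$ in probability (Shields, 1996).
\item[(C)] \emph{Source coding and its strong converse.} Say that a codebook in $\Y^n$ $\alpha$-covers $v$ if it contains $u$ with $\bar d(v,u)\le\alpha$. If $r>R(\alpha)$, some codebooks of size at most $e^{nr}$ $\alpha$-cover probability tending to one. If $r<R(\alpha)$, every sequence of codebooks of that size $\alpha$-covers probability tending to zero (Berger, 1971; Kieffer, 1991; Han, 2003). For $\alpha=0$ this follows from (S).
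\item[(T)] \emph{Rokhlin's lemma.} Since $F$ is ergodic with positive entropy, it is aperiodic. For every $T$ there are therefore sets $S$ such that $S,FS,\dots,F^{T-1}S$ are disjoint and have total measure arbitrarily close to one (Shields, 1996).
\item[(O)] \emph{Carath\'eodory--Fej\'er theorem and von Neumann's inequality.} Given $p_0,\dots,p_{T-1}$, there is a function analytic near the closed unit disc, with these initial Taylor coefficients, whose maximum modulus on the disc is the norm of the lower triangular Toeplitz matrix $(p_{i-j})$. For every $f$ analytic near the closed disc and every Hilbert-space contraction $\LL$, $\|f(\LL)\|_2\le\max_{|\xi|\le1}|f(\xi)|$ (Nikolski, 2002).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:main} states the main theorem and constructs abstractions that attain it. Section~\ref{sec:lower} proves the lower bound at positive distortion. Section~\ref{sec:dict} treats signed dictionaries and completes the proof. Section~\ref{sec:explicit} derives explicit consequences, and Section~\ref{sec:discussion} discusses their scope. The appendix computes the universal curve.

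\section{The Prediction Limit over All Soft Abstractions}\label{sec:main}
We first describe the limiting problem. Time is measured in units of $N$ steps and information in units of $N$ nats. One stored sequence then has a weight $w(t)$, a distortion $\alpha(t)$, and an information budget of one.

\subsection{A variational formula}
\begin{definition}[Profiles and the closure function]
A \emph{profile} is a pair $(w,\alpha)$ of functions on $\RR$. The function $w\ge0$ is Lipschitz, has compact support, and satisfies $\int w^2=1$. The function $\alpha$ is a $[0,1]$-valued step function with finitely many steps, equals one outside a bounded interval, and satisfies
\begin{equation}\label{eq:budget}
\int R(\alpha(t))\,dt\le1 .
\end{equation}
For $\theta\ge0$, put
\[
P_\theta(w)=\int(w'-\theta w)_+^2,\qquad Q(w,\alpha)=\int\alpha w^2 .
\]
The \emph{closure function} is
\begin{equation}\label{eq:F}
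\FF_\theta(a)=\inf\Bigl\{\sum_ip_iP_\theta(w_i):\ \sum_ip_iQ(w_i,\alpha_i)\le a\Bigr\},\qquad a\ge0,
\end{equation}
where the infimum is over finite families of profiles and probability vectors $(p_i)$.
\end{definition}

The function $\FF_\theta$ is finite, convex and nonincreasing, and hence continuous on $(0,\infty)$. To express its value at zero, define $\sigma(b)>0$ for $b\ge0$ by
\begin{equation}\label{eq:sigma}
\sigma(b)^2=\min\Bigl\{\int_0^1(w'-bw)^2:\ w\in H^1(0,1),\ w(0)=0,\ \int_0^1w^2=1\Bigr\}.
\end{equation}
The minimizer is the positive solution of $-w''+b^2w=\sigma^2w$ with $w(0)=0$ and $w'(1)=bw(1)$. For $b<1$, this gives $\sigma=k/\sin k$, where $k\cot k=b$ and $k\in(0,\pi/2]$. For $b>1$, it gives $\sigma=k/\sinh k$, where $k\coth k=b$. In particular $\sigma(0)=\pi/2$, and also $\sigma(1)=1$.

\begin{theorem}[Optimal closure error of soft abstractions]\label{thm:main}
Let $\theta\ge0$, $a\ge0$, and $\kappa_C=1+\theta/\log C$.
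\begin{enumerate}
\item[(i)] For every $\rho>0$,
\[
\liminf_{C\to\infty}\ (\log C)^2\,\eps_C(\kappa_C,a,\rho)^2\ \ge\ \FF_\theta(a).
\]
\item[(ii)] For every $\eta>0$ there is $\rho>0$ such that
\[
\limsup_{C\to\infty}\ (\log C)^2\,\eps_C(\kappa_C,a,\rho)^2\ \le\ \FF_\theta(a)+\eta.
\]
\item[(iii)] $\FF_\theta(0)=h^2\sigma(\theta/h)^2$. For every fixed $\rho\in(0,1/2)$,
\begin{equation}\label{eq:headline}
\boxed{\quad\lim_{C\to\infty}\ \eps_C(1,0,\rho)\,\log C=\frac{\pi h}{2}.\quad}
\end{equation}
\end{enumerate}
\end{theorem}

The dynamics enter only through $R$. Systems with very different Koopman spectra or mixing rates have the same limit if their labels are equally compressible.

\subsection{Abstractions that attain the limit}\label{sec:upper}
We use two elementary devices.

\emph{Choice of tower.} Let $\mu(G_C)\to1$ and let the heights $T=T_C$ be arbitrary. There are towers as in (T), of measure at least $1-1/C$, whose bases satisfy $T\mu(S\setminus G_C)\to0$. Indeed, some level of any given tower meets the complement of $G_C$ in measure at most $(1-\mu(G_C))/T$. By invertibility, that level is the base of another tower of the same height and measure.

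\emph{Filling.} Suppose that a nonnegative tagged map has at most $C/2$ coordinates, with sum at most one. Add $\lfloor C/(2m)\rfloor$ coordinates for each tag, and spread the missing mass equally over the added coordinates tagged $y(x)$. Set any unused coordinates to zero and extend the matrix by zero. The result is simplex-valued. The numerator of $a(\Phi)$ is unchanged, while $s(\Phi)$ and the numerator of $\eps^2$ increase by $O(1/C)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose a family in \eqref{eq:F} with cost below $\FF_\theta(a)+\eta$. If $a>0$, continuity allows us to require $\sum_ip_iQ(w_i,\alpha_i)<a$. Contracting time slightly and renormalizing $w_i$ preserves $Q$ and changes $P_\theta$ by an arbitrarily small amount. We may thus assume that \eqref{eq:budget} is strict for each profile.

\emph{Step 1: encode one profile.} Let $(w,\alpha)$ be one of the profiles, translated so that $w$ has compact support in $(0,L)$. Divide $[0,L)$ into finitely many intervals $I$ on which $\alpha$ has a constant value $\alpha_I$, and put
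\[
\overline Q=\sum_I|I|\,\alpha_I\sup_Iw^2 .
\]
A fine division makes $\overline Q$ as close to $Q(w,\alpha)$ as we wish. If $Q=0$, then $\overline Q=0$.

Let $T=\lceil LN\rceil$. Apply (C) at distortion $\alpha_I$ to the times $t$ with $t/N\in I$, and concatenate the codebooks. Since \eqref{eq:budget} is strict, we obtain $\mathcal U\subset\Y^T$ with $|\mathcal U|\le C^{1-\nu}$ for some fixed $\nu>0$. On a set $G_C$ of measure tending to one, there is a codeword $u(x)\in\mathcal U$ whose average distortion on each interval $I$ is at most $\alpha_I$. Choose a tower as above and replace its base $S$ by $S\cap G_C$. Then $T\mu(S)\to1$.

\emph{Step 2: define the coordinates and the matrix.} Use coordinates $(u,t)\in\mathcal U\times\{0,\dots,T-1\}$, tagged $u_t$. With $w_t=w(t/N)$, set
\[
\Psi(F^tx)=w_t\,\ee^{(u(x),t)}\qquad(x\in S,\ 0\le t<T),
\]
and set $\Psi=0$ off the tower. For large $C$, $w_0=w_{T-1}=0$. Define
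\[
A\ee^{(u,t)}=\min\{\kappa_C,\,w_{t+1}/w_t\}\,\ee^{(u,t+1)}
\]
when $w_t>0$, and $A\ee^{(u,t)}=0$ otherwise. This weighted shift has norm at most $\kappa_C$.

At level $t<T-1$, the error has norm $(w_{t+1}-\kappa_Cw_t)_+$. A point at the top or off the tower moves to the base or off the tower, so its error is zero. The piecewise constant difference quotients of $w$ converge to $w'$ in $L^2$. Therefore
\[
\E\|\Psi\|^2\to\frac1L,\qquad
N^2\,\E\|\Psi\circ F-A\Psi\|^2\to\frac{P_\theta(w)}L,\qquad
\limsup a(\Psi)\le\overline Q .
\]
If $\overline Q=0$, then $a(\Psi)=0$ for every $C$.

\emph{Step 3: combine the profiles.} Take the direct sum of the maps $g\sqrt{p_iL_i}\,\Psi_i$ and of their matrices, where
\begin{equation}\label{eq:g}
1/g=\sum_i\sqrt{p_iL_i}\,\max w_i .
\end{equation}
There are $o(C)$ coordinates, and their sum is at most one. After filling, $s(\Phi)\to g^2$ and $N^2\eps^2\to\sum_ip_iP_\theta(w_i)$. If the divisions in Step 1 are fine enough, $a(\Phi)\le a$ for all large $C$. Any $\rho<g^2$ has the required property.
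\end{proof}

In this construction $\|\E\Phi\|^2\le\max_c\E\Phi_c\to0$. The theorem is therefore unchanged if the lower bound $\rho$ is imposed on the normalized coordinate variance instead of on $s(\Phi)$.

\subsection{Comparison with hard abstractions}
Let $\eps_C^{\rm hard}(\kappa,a)$ be the infimum in \eqref{eq:opt} over maps of the form $\Phi(x)=\ee^{c(x)}$. These maps have $s(\Phi)=1$.

\begin{proposition}[Optimal closure error of hard abstractions]\label{prop:hard}
For $a\ge0$ and any norm limits $\kappa_C\ge1$,
\[
\eps_C^{\rm hard}(\kappa_C,a)^2\log C\to R(a).
\]
\end{proposition}
\begin{proof}
Write $c_t=c(F^tx)$. The conditional mean is the best predictor, so
\[
\eps^2\ge\E\Bigl[1-\sum_c\Pr(c_1=c\mid c_0)^2\Bigr]\ge p:=\E\bigl[1-\max_c\Pr(c_1=c\mid c_0)\bigr].
\]
The process $\ell(c_t)$ reproduces the labels with distortion at most $a$. Fano's inequality gives $R(a)\le H(c_1\mid c_0)\le H_2(p)+pN$, where $H_2$ is binary entropy. Along any sequence with $pN$ bounded, $H_2(p)\to0$. This proves the lower bound.

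For the upper bound, fix $r>r'>R(a)$ and let $T=\lfloor N/r\rfloor$. Take a codebook of rate $r'$ from (C), let $G_C$ be the $a$-covered set, and choose a tower as in Section~\ref{sec:upper}. Above $S\cap G_C$, let $c$ record the codeword and the level. Cut the remaining columns into a bounded number of pieces of length at most $N/(2\log m)$, and let $c$ record the exact label word of the piece and the position in it. Off the tower, let $c$ record the label. This uses $o(C)$ indices and has distortion at most $a$.

Let $A$ advance the position, and let it send final positions and off-tower indices to zero. Then $\|A\|_2\le1$. The squared error is one at those indices and zero elsewhere, so $\eps^2\le1/T+o(1/N)$. Finally let $r\downarrow R(a)$.
\end{proof}

\section{The Lower Bound at Positive Distortion}\label{sec:lower}
We must extract profiles from an arbitrary pair $(\Phi,B)$. On a coarse time grid, simplex vectors are nearly sparse, and a matrix of bounded spectral norm has few large entries in each row. These facts split a trajectory of coordinates into nearly noninteracting pieces, drawn from a fixed list of length $O(C)$. A member of such a list can carry only about $\log C$ nats. Its norm and distortion over time then form a profile.

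\subsection{An information budget shared by several blocks}
A \emph{forecast} on $J$ blocks of length $n$ is a deterministic array $q=(q_{j,t})$ of probability vectors on $\Y$, indexed by $0\le j<J$ and $0\le t<n$. Its distortion on block $j$ is the random variable
\[
\alpha_j(q)=\frac1n\sum_{t=0}^{n-1}\sum_{k\in\Y}d(y_{jn+t},k)\,q_{j,t}(k).
\]

\begin{lemma}[Strong converse for several blocks]\label{lem:blocks}
Fix $J$ and $K,r,\eta>0$. Uniformly over families of at most $Ke^{nr}$ forecasts, with probability tending to one as $n\to\infty$, every forecast in the family satisfies
\[
\sum_{j=0}^{J-1}R(\alpha_j(q)+\eta)\le r+\eta .
\]
\end{lemma}
\begin{proof}
Let $\nu=\eta/(J+2)$, and let $\mathcal B$ be the finite set of positive multiples of $\eta/2$ that are at most $1+\eta$. Fix $\beta\in\mathcal B$. Starting from $\Y^n$, repeatedly delete a ball $\{v:\bar d(v,u)\le\beta\}$ whose remaining $\mu_n$-mass exceeds $e^{-n(R(\beta)-\nu)}$. At most $e^{n(R(\beta)-\nu)}$ balls are deleted, so by (C) their total mass tends to zero. Let $G_n$ be the set of words that survive for every $\beta\in\mathcal B$.

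Let $v^j$ be the label word on block $j$. Let $\Omega_n$ be the event that all $v^j$ lie in $G_n$ and that $\mu_{Jn}(v^0\cdots v^{J-1})\le e^{n\nu}\prod_j\mu_n(v^j)$. By (S) and stationarity, $\Pr(\Omega_n)\to1$. For fixed words $u^j$ and numbers $\beta_j\in\mathcal B$,
\begin{equation}\label{eq:ball}
\Pr\bigl(\Omega_n,\ \bar d(v^j,u^j)\le\beta_j\text{ for all }j\bigr)
\le\exp\Bigl(-n\sum_jR(\beta_j)+n(J+1)\nu\Bigr).
\end{equation}

Fix $q$, and draw symbols $u^j_t\sim q_{j,t}$ independently of each other and of $x$. Suppose that $q$ violates the conclusion at $x$. Choose $\beta_j\in\mathcal B\cap[\alpha_j+\eta/2,\alpha_j+\eta]$. Then $\sum_jR(\beta_j)>r+\eta$. Given $x$, Chebyshev's inequality shows that $\bar d(v^j,u^j)\le\beta_j$ for all $j$ with probability at least $1-J/(n\eta^2)$, which exceeds $1/2$ for large $n$. Averaging \eqref{eq:ball} over the words $u^j$ and summing over $(\beta_j)$ gives
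\[
\Pr(\Omega_n,\ q\text{ violates the conclusion})\le2|\mathcal B|^Je^{-n(r+\nu)} .
\]
A union bound over the family completes the proof.
\end{proof}

\subsection{From discrete weights to profiles}
Fix $a>0$. Choose $\lambda\ge0$ such that $-\lambda$ is a subgradient of $\FF_\theta$ at $a$, and put $\Lambda=\FF_\theta(a)+\lambda a$. Every profile has $P_\theta\ge\FF_\theta(Q)\ge\Lambda-\lambda Q$. By homogeneity,
\begin{equation}\label{eq:support}
P_\theta(w)+\lambda\int\alpha w^2\ge\Lambda\int w^2
\end{equation}
also holds without the normalization of $w$.

\begin{lemma}[Discrete profile inequality]\label{lem:discrete}
There is $K_0=K_0(\theta,\lambda,\Lambda)$ with the following property. Let $0<\delta<1$, let $r_0,\dots,r_{J-1}\ge0$, and put $r_{-1}=0$. If $\alpha_j\in[0,1]$ and $\delta\sum_jR(\alpha_j+\delta)\le1+\delta$, then
\[
\sum_{j=0}^{J-1}\bigl[\delta^{-2}(r_j-e^{\theta\delta}r_{j-1})_+^2+\lambda\alpha_jr_j^2\bigr]\ge(\Lambda-K_0\delta)\sum_{j=0}^{J-1}r_j^2 .
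\]
\end{lemma}
\begin{proof}
Normalize $\sum r_j^2=1$ and put $r_J=0$. For $-1\le j<J$, let $g_j=\delta^{-1}(r_{j+1}-e^{\theta\delta}r_j)_+$, and let $G=\sum g_j^2$. We may assume $G\le\Lambda$. The constants below depend only on $\theta,\lambda,\Lambda$.

Let $w$ interpolate the values $w(j\delta)=r_j$ linearly and vanish outside $[-\delta,J\delta]$. Set $\alpha=\min\{1,\alpha_j+2\delta\}$ on $[j\delta,(j+1)\delta)$ for $0\le j<J$, and $\alpha=1$ elsewhere. Convexity and $R(1)=0$ give $R(\min\{1,\beta+\delta\})\le R(\beta)/(1+\delta)$ for all $\beta\ge0$. Hence $\alpha$ satisfies \eqref{eq:budget}.

On the interval starting at $j\delta$, we have $|w^2-r_j^2|\le|r_{j+1}^2-r_j^2|$. Since the sequence starts and ends at zero,
\[
\sum_j|r_{j+1}^2-r_j^2|=2\sum_j(r_{j+1}^2-r_j^2)_+\le4\sum_jr_{j+1}(r_{j+1}-r_j)_+\le4(\delta\sqrt G+e^{\theta\delta}-1)=O(\delta).
\]
Consequently,
\[
\delta^{-1}\!\int w^2=1+O(\delta),\qquad
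\delta^{-1}\!\int\alpha w^2\le\sum_j\alpha_jr_j^2+O(\delta).
\]
If $r_{j+1}\le r_j$, then $(w'-\theta w)_+=0$ on that interval. Otherwise $w\ge r_j$ there, and
\[
w'-\theta w\le g_j+\delta^{-1}(e^{\theta\delta}-1-\theta\delta)r_j=g_j+O(\delta)r_j .
\]
Thus $\delta^{-1}P_\theta(w)\le G+O(\delta)$. Substitute these three estimates into \eqref{eq:support}.
\end{proof}

\subsection{Decomposing an arbitrary abstraction}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $a>0$]
Consider admissible pairs $(\Phi,B)$ along a sequence $C\to\infty$. We may assume that $N\eps$ is bounded. Write $s=s(\Phi)$ and $\kappa=\kappa_C$. Fix $\delta\in(0,1)$, and put
\[
n=\lfloor\delta N\rfloor,\qquad J=\lceil\delta^{-3}\rceil,\qquad W=A^n,\qquad A_0=A/\kappa .
\]
Then $\|W\|_2\le e^{\theta\delta}$ and $\|A_0\|_2\le1$.

\emph{Step 1: pass to a coarse time grid.} Telescoping and stationarity give $\|\phi_t-A^t\phi_0\|_{L^2}\le t\kappa^t\eps\sqrt s$. Hence
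\begin{equation}\label{eq:tele}
\|\phi_n-W\phi_0\|_{L^2}\le\delta e^{\theta\delta}N\eps\sqrt s,\qquad
\|\phi_t-A_0^t\phi_0\|_{L^2}\le K_1\delta\sqrt s\quad(0\le t\le n),
\end{equation}
where $K_1$ depends only on $\theta$ and the bound on $N\eps$. Define
\[
E_{t,k}=(A_0^t)^\top D_kA_0^t+\mathbf 1_{\{k=1\}}\bigl(I-(A_0^t)^\top A_0^t\bigr),\qquad
M_j=\frac1n\sum_{t=0}^{n-1}\sum_{k\in\Y}d(y_{jn+t},k)\,E_{t,k}.
\]
The matrices $E_{t,k}$ are deterministic and positive semidefinite, and $\sum_kE_{t,k}=I$. Therefore $0\preceq M_j\preceq I$.

For $0\preceq M\preceq I$, we have $|u^\top Mu-v^\top Mv|\le\|u-v\|(\|u\|+\|v\|)$. Apply this to $u=A_0^t\phi_0$ and $v=\phi_t$, first with $M=\sum_kd(y_t,k)D_k$ and then with $M=I$. Using \eqref{eq:tele} and $\E\|\phi_t\|^2=\E\|\phi_0\|^2$, we obtain
\begin{equation}\label{eq:M}
\E[\phi_0^\top M_0\phi_0]\le(a+4K_1\delta)s .
\end{equation}

For $z=(z_0,\dots,z_{J-1})\in(\RR^C)^J$, with $z_{-1}=0$, define the random quadratic form
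\[
\HH(z)=\delta^{-2}\sum_{j=0}^{J-1}\|z_j-Wz_{j-1}\|^2+\lambda\sum_{j=0}^{J-1}z_j^\top M_jz_j .
\]
Let $\psi=(\phi_0,\phi_n,\dots,\phi_{(J-1)n})$, so that $\E\|\psi\|^2=Js$. The term $\delta^{-2}\|\phi_0\|^2$ has expectation at most $\delta Js$. By \eqref{eq:tele}, \eqref{eq:M} and stationarity,
\begin{equation}\label{eq:Hup}
\frac{\E\,\HH(\psi)}{Js}\le\delta+e^{2\theta\delta}N^2\eps^2+\lambda(a+4K_1\delta).
\end{equation}

\emph{Step 2: construct a deterministic graph of bounded degree.} Let $H^0$ be the symmetric matrix of the first term of $\HH$, indexed by pairs $(j,c)$. Its norm is at most $K_2=\delta^{-2}(1+e^\theta)^2$. Fix $\gamma\in(0,1)$. Join distinct vertices $(j,c)$ and $(j',c')$ if
\[
|H^0_{(j,c),(j',c')}|\ge\gamma,\qquad\text{or if}\qquad j=j'\ \text{ and }\ \frac1n\sum_{t,k}\bigl((E_{t,k})_{cc'}\bigr)^2\ge\gamma^2 .
\]
Each row of $H^0$ has Euclidean norm at most $K_2$. Also,
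\[
\sum_{c'}\frac1n\sum_{t,k}\bigl((E_{t,k})_{cc'}\bigr)^2=\frac1n\sum_{t,k}(E_{t,k}^2)_{cc}\le1 .
\]
The graph therefore has degree at most $(K_2^2+1)/\gamma^2$, and it does not depend on $x$. By Cauchy--Schwarz, every matrix entry of $\HH$ between distinct nonadjacent vertices has absolute value at most $(1+\lambda\sqrt m)\gamma$, for every $x$.

Let $\mathcal Z$ be the set of nonzero vectors $z$ with entries in $\gamma\mathbb Z\cap[0,1]$ whose support is connected and has at most $J/\gamma$ vertices. Each such support lies in a graph ball of radius $J/\gamma$. There are $JC$ centers and the balls have bounded size. Hence
\begin{equation}\label{eq:list}
|\mathcal Z|\le K_3C,
\end{equation}
with $K_3$ independent of $C$ and of $(\Phi,B)$.

\emph{Step 3: split the trajectory.} Round every entry of $\psi$ down to a multiple of $\gamma$, obtaining $\widetilde\psi$. The entries of $\psi$ are nonnegative and sum to $J$. Thus $\widetilde\psi$ has at most $J/\gamma$ nonzero entries, and $\|\psi-\widetilde\psi\|^2\le J\gamma$. Write $\widetilde\psi=\sum_iz^i$, where the $z^i$ are its restrictions to the connected components of its support. Each $z^i$ belongs to $\mathcal Z$. Different components have no edges between them, so
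\begin{align*}
\Bigl|\HH(\psi)-\sum_i\HH(z^i)\Bigr|&\le2(K_2+\lambda)J\sqrt\gamma+(1+\lambda\sqrt m)\gamma J^2,\\
0\le\|\psi\|^2-\sum_i\|z^i\|^2&\le2J\sqrt\gamma .
\end{align*}
Choose $\gamma$, independently of $C$, so that the first bound plus $\Lambda$ times the second is at most $\delta\rho$.

\emph{Step 4: apply the information budget to every piece.} Each $z\in\mathcal Z$ defines a forecast by
\[
q_{j,t}(k)=z_j^\top E_{t,k}z_j/\|z_j\|^2,
\]
with an arbitrary choice when $z_j=0$. It satisfies $z_j^\top M_jz_j=\alpha_j(q)\|z_j\|^2$. Since $C\le e^{(n+1)/\delta}$, the bound \eqref{eq:list} allows us to apply Lemma~\ref{lem:blocks} with $r=1/\delta$ and $\eta=\delta$. On an event of probability $1-o(1)$, all these forecasts satisfy $\delta\sum_jR(\alpha_j+\delta)\le1+\delta$.

We also have $\|z_j-Wz_{j-1}\|\ge(\|z_j\|-e^{\theta\delta}\|z_{j-1}\|)_+$. On the same event, Lemma~\ref{lem:discrete} therefore gives $\HH(z)\ge(\Lambda-K_0\delta)\|z\|^2$ for every $z\in\mathcal Z$. By Step 3,
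\[
\HH(\psi)\ge(\Lambda-K_0\delta)\|\psi\|^2-\delta\rho .
\]
Off this event, $\HH(\psi)\ge0$ and $\|\psi\|^2\le J$. Since $s\ge\rho$, it follows that
\[
\frac{\E\,\HH(\psi)}{Js}\ge\Lambda-K_0\delta-\delta-o(1).
\]
Compare with \eqref{eq:Hup}, let $C\to\infty$, and then let $\delta\downarrow0$. This gives $\liminf N^2\eps^2\ge\Lambda-\lambda a=\FF_\theta(a)$.
\end{proof}

\section{Signed Dictionaries and Vanishing Distortion}\label{sec:dict}
The preceding proof uses the near-sparsity of simplex vectors. At vanishing distortion, a different argument removes this restriction. A \emph{dictionary} is a measurable map $\Phi:\X\to\RR^C$ with $\|\Phi(x)\|\le1$, together with tags. Definitions \eqref{eq:defs} apply unchanged. Let $\eps_C^{\rm dict}\le\eps_C$ be the corresponding infimum in \eqref{eq:opt}.

\begin{theorem}[Sharp limit for localized dictionaries]\label{thm:dict}
For every $\theta\ge0$ and $\eta>0$, there is $a_0>0$ such that, for every $\rho>0$,
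\[
\liminf_{C\to\infty}\ \eps_C^{\rm dict}(1+\theta/\log C,\,a_0,\,\rho)\,\log C\ \ge\ h\,\sigma(\theta/h)-\eta .
\]
\end{theorem}

The proof slightly damps the wrongly tagged coordinates at each step. This barely affects an accurate dictionary. Along a typical label sequence, however, the damped matrices multiply to nearly zero after about $N/h$ steps. The following lemma converts that conflict into an error bound.

\begin{lemma}[Nearly nilpotent contractions]\label{lem:nil}
Let $\LL$ be a contraction with $\|\LL^T\|_2\le\tau$, let $\kappa\ge1$, and let $S_T=(\kappa^{i-j}\mathbf 1_{\{i\ge j\}})_{0\le i,j<T}$. For every vector $z$,
\[
(1-\tau\kappa^T)\|z\|\le(\|S_T\|_2+2\tau T\kappa^T)\,\|(I-\kappa\LL)z\| .
\]
\end{lemma}
\begin{proof}
Put $p(\xi)=\sum_{j<T}\kappa^j\xi^j$. By (O), there is $f=p+\xi^Tg$ with maximum modulus $\|S_T\|_2$ on the disc. On the unit circle, and hence on the disc, $|g|\le\|S_T\|_2+T\kappa^T\le2T\kappa^T$. Von Neumann's inequality for $f$ and $g$ gives $\|p(\LL)\|_2\le\|S_T\|_2+2\tau T\kappa^T$. Now use $p(\LL)(I-\kappa\LL)=I-\kappa^T\LL^T$.
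\end{proof}

Let $\kappa=1+\theta/N$ and $T=\lceil LN\rceil$. Viewed as an integral operator with a piecewise constant kernel, $S_T/N$ converges in Hilbert--Schmidt norm to
\[
(V_Lg)(t)=\int_0^te^{\theta(t-u)}g(u)\,du\qquad\text{on }L^2(0,L).
\]
The function $w=V_Lg$ solves $w'-\theta w=g$ with $w(0)=0$. Rescaling \eqref{eq:sigma} gives
\begin{equation}\label{eq:volterra}
\|S_T\|_2/N\to\|V_L\|=L/\sigma(\theta L).
\end{equation}
This norm is continuous in $L$.

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Choose $L>L_0>1/h$ and $\tau\in(0,e^{-\theta L})$ such that
\begin{equation}\label{eq:choice}
\frac{1-\tau e^{\theta L}}{\|V_L\|+2\tau Le^{\theta L}}\ge h\,\sigma(\theta/h)-\eta/2 .
\end{equation}
Consider admissible pairs $(\Phi,B)$ as $C\to\infty$. Put $\kappa=1+\theta/N$, $A_0=A/\kappa$, $T_0=\lceil L_0N\rceil$ and $T=\lceil LN\rceil$.

\emph{Step 1: bound the damped products.} For $\zeta\in\mathbb C$, let $G_k(\zeta)=D_k+\zeta(I-D_k)$. For $v\in\Y^{T_0}$, define
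\[
\Gamma_v(\zeta)=G_{v_{T_0}}(\zeta)A_0\cdots G_{v_1}(\zeta)A_0=\sum_{u\in\Y^{T_0}}\zeta^{\operatorname{dist}(u,v)}\,\Gamma_u(0),
\]
where $\operatorname{dist}$ counts differing positions. We have $\|\Gamma_v(\zeta)\|_2\le1$ for $|\zeta|\le1$. Iterating the Frobenius-norm inequality $\sum_k\|D_kA_0X\|_F^2\le\|X\|_F^2$ gives $\sum_u\|\Gamma_u(0)\|_F^2\le C$.

Choose $\nu>0$ with $(h-3\nu)L_0>1$. Choose $q>0$ so small that Hamming balls of radius $qT_0$ contain at most $e^{\nu T_0}$ words. Put
\[
b_v=\sum_{u:\ \operatorname{dist}(u,v)<qT_0}\|\Gamma_u(0)\|_2 .
\]
Cauchy--Schwarz gives $\sum_vb_v^2\le e^{2\nu T_0}C$. The sum of $\mu_{T_0}(v)b_v^2$ over words with $\mu_{T_0}(v)\le e^{-(h-\nu)T_0}$ is therefore at most $Ce^{-(h-3\nu)T_0}\to0$. By (S), $b_v\to0$ in probability for $v\sim\mu_{T_0}$.

Remove from $\Gamma_v$ its terms of degree below $qT_0$. What remains has norm at most $1+b_v$ on the disc and vanishes to order at least $qT_0$ at zero. The Schwarz lemma gives
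\[
\|\Gamma_v(\zeta)\|_2\le b_v+(1+b_v)|\zeta|^{qT_0}\qquad(|\zeta|\le1).
\]
Fix $\beta$ with $e^{-\beta qL_0}<\tau$, and from now on take $\zeta=1-\beta/N$. Then $\|\Gamma_v(\zeta)\|_2\le\tau$ with probability tending to one. The constant $\beta$ does not depend on $a_0$ or $\rho$.

\emph{Step 2: form a nearly nilpotent operator.} Fix $J>L$ and put $n=\lfloor JN\rfloor$. On sequences $(z_0,\dots,z_n)$ of vectors in $\RR^C$, define the random contraction
\[
(\LL z)_0=0,\qquad(\LL z)_t=G_{y_t}(\zeta)A_0z_{t-1}.
\]
The norm of $\LL^T$ is the largest norm of a product of $T$ consecutive factors. Each such product contains a window of length $T_0$ that starts just after a multiple of $T-T_0$. The number of these windows is bounded as $C\to\infty$. By Step 1 and stationarity, $\|\LL^T\|_2\le\tau$ with probability $1-o(1)$.

\emph{Step 3: test it on the dictionary.} Let $z_t=(t/n)\phi_t$. Then $((I-\kappa\LL)z)_0=0$. For $t\ge1$, writing $G=G_{y_t}(\zeta)$,
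\[
((I-\kappa\LL)z)_t=\tfrac tn(I-G)\phi_t+\tfrac tnG(\phi_t-A\phi_{t-1})+\tfrac1nGA\phi_{t-1}.
\]
Here $I-G=(\beta/N)(I-D_{y_t})$ and $\E\|(I-D_{y_t})\phi_t\|^2\le a_0s/d_{\min}$. Since $\sum_t(t/n)^2\ge n/3$,
\[
\|(I-\kappa\LL)z\|_{L^2}\le\Bigl(\eps+\frac\beta N\sqrt{a_0/d_{\min}}+\frac{\sqrt3\,\kappa}n\Bigr)\|z\|_{L^2}.
\]
Moreover $\|z\|^2\le\rho^{-1}\E\|z\|^2$ everywhere. The exceptional event in Step 2 thus carries a vanishing fraction of $\E\|z\|^2$. Apply Lemma~\ref{lem:nil} off that event and take $L^2$ norms. With \eqref{eq:volterra} and \eqref{eq:choice}, this yields
\[
\liminf N\eps+\beta\sqrt{a_0/d_{\min}}+\sqrt3/J\ge h\,\sigma(\theta/h)-\eta/2 .
\]
Let $J\to\infty$, and choose $a_0$ so that $\beta\sqrt{a_0/d_{\min}}\le\eta/2$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
For $L<1/h$, rescale the minimizer in \eqref{eq:sigma} with $b=\theta L$ to the interval $[0,L]$. Continue it linearly down to zero on $[L,1/h]$, which adds nothing to $P_\theta$, and normalize. Take $\alpha=0$ on $[0,1/h]$ and $\alpha=1$ elsewhere. This profile has $Q=0$. Letting $L\uparrow1/h$ gives $\FF_\theta(0)\le h^2\sigma(\theta/h)^2$.

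Theorem~\ref{thm:dict} now proves (i) for $a=0$. Together with (ii), it also proves the reverse inequality for $\FF_\theta(0)$. For $\theta=0$, the profiles just used approach $\sqrt{2h}\sin(\pi ht/2)$ on $[0,1/h)$. Their supports have length $1/h$ and their squared maxima tend to $2h$. The number $g^2$ in \eqref{eq:g} can therefore be taken arbitrarily close to $1/2$, which proves \eqref{eq:headline} for every $\rho<1/2$.
\end{proof}

\begin{remark}[Galerkin spaces]
Let $f_1,\dots,f_C$ be orthonormal in $L^2(\mu)$. Suppose that each is supported in one reference class and that $\sum_cf_c^2\le C/\rho$. Then $\Phi=\sqrt{\rho/C}\,(f_c)_c$ is an admissible dictionary. Its least-squares Koopman matrix is a compression of an isometry, so it has norm at most one automatically. For this matrix, $\eps^2$ is the mean squared sine of the principal angles between the span and its Koopman image. For fixed $\rho$, the root-mean-square sine is thus at least $(\pi/2-o(1))h/\log C$, whatever the mesh and the local basis.
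\end{remark}

\section{Explicit Limits and Finite-Size Bounds}\label{sec:explicit}
\subsection{The closure function at norm limit one}
The closure function is always comparable to the squared rate--distortion function.

\begin{proposition}[Comparison with the rate--distortion function]\label{prop:compare}
For all $a\in[0,1]$,
\[
\tfrac12R(a)\le\sqrt{\FF_0(a)}\le\tfrac\pi2R(a).
\]
\end{proposition}
\begin{proof}
For a profile, $\max w^2\le2\int w\,(w')_+\le2\sqrt{P_0(w)}$. Jensen's inequality and \eqref{eq:budget} give $R(Q)\le\int R(\alpha)w^2\le2\sqrt{P_0(w)}$. The lower bound follows because $R^2$ is convex and nonincreasing. For the upper bound, use the sine profile from Section~\ref{sec:dict} with $\alpha=a$ on an interval of length $1/R(a)$, or of arbitrarily large length if $R(a)=0$.
\end{proof}

For fine reference partitions, the variational problem can be solved in closed form.

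\begin{corollary}[Universal trade-off at fine resolution]\label{cor:universal}
Suppose that $F$ has Kolmogorov--Sinai entropy $h_\mu\in(0,\infty)$. Use Hamming distortion, and take any increasing sequence of finite reference partitions that generates the $\sigma$-algebra of $\X$. Along this sequence, for each $k\in(0,\pi/2)$,
\[
\FF_0\Bigl(\frac{\cos^2k}{1+k\tan k}\Bigr)\longrightarrow h_\mu^2\,\frac{k^3\tan k}{1+k\tan k}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

As $k$ varies, the argument of $\FF_0$ covers $(0,1)$. The appendix also shows that $R(a)\to h_\mu(1-a)$. The limits $k\downarrow0$ and $k\uparrow\pi/2$ then show that both constants in Proposition~\ref{prop:compare} are sharp.

\subsection{A bound for every size and every norm limit}
Let $p_t(C)$ be the total probability of the $C$ most likely label words of length $t$.

\begin{proposition}[Finite-size bound]\label{prop:finite}
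For every dictionary $\Phi$ with $s(\Phi)>0$, every $B$ with $\|B\|_2\le\kappa$, and every $t\ge1$,
\[
\eps(\Phi,B)+\sqrt{2a(\Phi)/d_{\min}}\ \ge\ \frac{\bigl(1-p_t(C)/s(\Phi)\bigr)_+^{1/2}}{1+\kappa+\dots+\kappa^{t-1}} .
\]
\end{proposition}
\begin{proof}
Let $\Xi_j=\ee^{y_1\cdots y_j}\otimes\phi_j\in\RR^{\Y^j}\otimes\RR^C$, with $\Xi_0=\phi_0$. The linear maps defined by $V(\ee^v\otimes u)=\sum_k\ee^{vk}\otimes D_kAu$ have norm at most $\kappa$, and
\[
\|\Xi_{j+1}-V\Xi_j\|\le\|\phi_{j+1}-A\phi_j\|+\sqrt2\,\|(I-D_{y_{j+1}})\phi_{j+1}\| .
\]
Hence $\|\Xi_t-V^t\phi_0\|_{L^2}\le\sqrt s\,(\eps+\sqrt{2a/d_{\min}})\sum_{j<t}\kappa^j$.

Let $\Pi$ be the orthogonal projection onto $V^t\RR^C$, and let $\Pi_v$, $v\in\Y^t$, be its diagonal blocks. Then $\|\Pi_v\|_2\le1$ and $\sum_v\|\Pi_v\|_2\le\operatorname{tr}\Pi\le C$. It follows that
\[
\E\|\Pi\Xi_t\|^2\le\sum_v\mu_t(v)\|\Pi_v\|_2\le p_t(C).
\]
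Therefore $\E\|\Xi_t-V^t\phi_0\|^2\ge s-p_t(C)$.
\end{proof}

\begin{corollary}[Power law above norm limit one]\label{cor:power}
Fix $\kappa>1$ and $0<\rho<(\kappa-1)/(\kappa+1)$. Then
\[
\eps_C^{\rm dict}(\kappa,0,\rho)=C^{-(\log\kappa)/h+o(1)} .
\]
If $\kappa\le e^{h/2}$, the same formula holds for $\eps_C(\kappa,0,\rho)$.
\end{corollary}
\begin{proof}
Fix $\eta\in(0,1)$. For $t=\lceil(1+\eta)N/h\rceil$, (S) gives $p_t(C)\to0$. Proposition~\ref{prop:finite} then gives $\eps\ge C^{-(1+\eta)(\log\kappa)/h-o(1)}$.

For the upper bound, put $T=\lfloor(1-\eta)N/h\rfloor$. By (S), some $\mathcal U\subset\Y^T$ has probability tending to one and $T|\mathcal U|\le C/2$. For $u\in\mathcal U$ and $0\le t<T$, define a coordinate tagged $u_t$ by
\[
\Phi_{(u,t)}(x)=(1-\kappa^{-1})\,\kappa^{t-T+1}\,\mathbf 1\{(y_{-t},\dots,y_{T-1-t})=u\}.
\]
The coordinates sum to at most one, the distortion is zero, and $s\to(\kappa-1)/(\kappa+1)$. Since $\Phi_{(u,t+1)}\circ F=\kappa\Phi_{(u,t)}$, a shift of norm $\kappa$ errs only in the coordinates with $t=0$. Thus $\eps=O(\kappa^{-T})$. Filling gives a soft abstraction and adds $O(C^{-1/2})$, which does not change this bound when $\log\kappa\le h/2$. Let $\eta\downarrow0$.
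\end{proof}

\begin{remark}[A certificate for all representations]\label{rem:cert}
Fix $C$ and $t$, and observe $M$ independent label words with law $\mu_t$. Let $\widehat p$ be the fraction of the sample taken by its $C$ most frequent words. Hoeffding's inequality, applied to the $C$ most likely words, gives
\[
p_t(C)\le\widehat p+\sqrt{\log(1/\delta)/(2M)}
\]
with probability at least $1-\delta$. This event does not involve $\Phi$ or $B$. Substitution in Proposition~\ref{prop:finite} therefore gives a confidence bound for all dictionaries of size $C$ with prescribed limits on $s(\Phi)$ and $a(\Phi)$, including dictionaries selected on the same data.
\end{remark}

\section{Discussion}\label{sec:discussion}
\subsection{What a change of representation can achieve}
Consider a small target error $\eps$, exact label agreement, and a sufficiently small fixed $\rho$. To leading order, the logarithm of the number of coordinates required is as follows.
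\begin{center}
\begin{tabular}{lll}
\hline
Coordinates & Norm limit & Required $\log C$\\
\hline
Hard & any $\kappa\ge1$ & $h/\eps^2$\\
Soft or signed & $\kappa=1$ & $\pi h/(2\eps)$\\
Soft or signed & $1<\kappa\le e^{h/2}$ & $h\log(1/\eps)/\log\kappa$\\
\hline
\end{tabular}
\end{center}
Soft weights save a great deal, but a nonexpansive model still needs a size exponential in $1/\eps$. A norm limit above one permits polynomial size by amplifying very small coordinates. The transition occurs when $\kappa-1$ is of order $h/\log C$, and $\sigma$ describes it exactly. A small one-step error should therefore be reported together with the matrix norm.

\subsection{Limitations and open questions}
\textbf{Dynamical scope.}
The lower bounds also hold for noninvertible maps and for stationary ergodic stochastic dynamics, by passing to the two-sided path space. The constructions use invertibility, so we claim sharpness only for invertible deterministic systems. The results give no positive bound when the label entropy is zero, as for an attracting limit cycle.

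\textbf{Scope of the optimization.}
Outside \eqref{eq:headline}, Theorem~\ref{thm:main} identifies the limit as $\rho\downarrow0$. We have not determined the constant for each fixed $\rho$. For signed dictionaries at a fixed positive distortion, the exact constant also remains open.

\textbf{Computational scope.}
The optimal abstractions use source codes and Rokhlin towers, and we give no algorithm for learning them. Reconstruction-based coordinates obey the lower bounds but need not attain them. The speed of convergence in $C$ depends on the system.

\section{Conclusion}
For an invertible ergodic system with positive label entropy, the best linear closure error of a soft abstraction is determined by how well its labels can be compressed. With a nonexpansive matrix and exact label agreement, the error is asymptotic to $\pi h/(2\log C)$. With distortion, or with a norm limit slightly above one, the constant is given by \eqref{eq:F}. The proof also explains the optimum: on the time scale $\log C$, every competitive abstraction splits into pieces that each carry at most one index worth of information about the labels.

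\appendix
\section{Proof of Corollary~\ref{cor:universal}}\label{app:universal}
Put $R_*(\alpha)=h_\mu(1-\alpha)_+$, and let $\FF_*$ be the function \eqref{eq:F} with $\theta=0$ and $R=R_*$.

\paragraph{Convergence of the rate--distortion functions.}
Convexity gives $R\le R_*$ for every partition. For the reverse bound, fix $\eta\in(0,1)$ and a label map $y'$ with $m'$ values and entropy rate at least $h_\mu-\eta$. By (S), we can choose $l$ with $(\log3)/l\le\eta$ and a set $\mathcal T$ of at most $e^{l(h_\mu+\eta)}$ words such that $Z_t=(y'_t,\dots,y'_{t+l-1})$ satisfies
\[
\Pr(Z_t\notin\mathcal T)\log m'\le\eta .
\]
For every sufficiently fine label map $y$ in the sequence, there is a function $f$ with $\Pr(f(y_t)\ne Z_t)\le\eta$.

Let $l$ divide $n$, and let $U$ be generated from $y_0^{n-1}$ by a channel with average distortion at most $\alpha\le1$. Put $\alpha_t=\Pr(U_t\ne y_t)$. Distinguish three cases: $Z_t=f(U_t)$, a mismatch with $Z_t\in\mathcal T$, and a mismatch with $Z_t\notin\mathcal T$. This gives
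\[
H(Z_t\mid U_t)\le\log3+(\alpha_t+\eta)\,l(h_\mu+\eta)+l\eta .
\]
On some residue class modulo $l$, the average of $\alpha_t$ is at most $\alpha$. The words $Z_t$ in that class together form $n$ consecutive $y'$-labels, whose entropy is at least $n(h_\mu-\eta)$. By data processing,
\[
\tfrac1nI(y_0^{n-1};U)\ge h_\mu-3\eta-(\alpha+\eta)(h_\mu+\eta).
\]
Hence $R\to R_*$ uniformly. For each $\nu>0$ we eventually have $R_*(\alpha+\nu)\le R(\alpha)\le R_*(\alpha)$ for all $\alpha$. Replacing $\alpha$ by $\min\{1,\alpha+\nu\}$ in each profile gives
\[
\FF_*(a+\nu)\le\FF_0(a)\le\FF_*(a).
\]
By continuity, $\FF_0(a)\to\FF_*(a)$ for $a>0$.

\paragraph{Solution of the limiting problem.}
Rescaling time reduces the calculation to $h_\mu=1$, where \eqref{eq:budget} reads $\int(1-\alpha)\le1$. Fix $k\in(0,\pi/2)$ and put $\lambda=k^2/\cos^2k$. We claim that every profile satisfies
\begin{equation}\label{eq:well}
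P_0(w)+\lambda Q(w,\alpha)\ge k^2 .
\end{equation}
By approximation, assume that $w$ is piecewise linear. Let $w^*$ be its nondecreasing rearrangement on $(-\infty,0]$, and let $v(r)=|\{w>r\}|$. Almost every level $r\in(0,\max w)$ is crossed upward at some point $t$, and there $1/w'(t)\le|v'(r)|$. The coarea formula gives
\[
P_0(w)\ge\int_0^{\max w}\frac{dr}{|v'(r)|}=\int_{-\infty}^0\bigl((w^*)'\bigr)^2 .
\]
Since $0\le1-\alpha\le1$ and $\int(1-\alpha)\le1$, we also have $Q(w,\alpha)\ge\int_{-\infty}^{-1}(w^*)^2$. The left side of \eqref{eq:well} is therefore at least the bottom of the spectrum of $-d^2/dt^2+\lambda\mathbf 1_{\{t<-1\}}$ on $(-\infty,0]$, with a Neumann condition at zero. The function
\[
w_k(t)=\begin{cases}\cos kt,&-1\le t\le0,\\ (\cos k)\,e^{(t+1)k\tan k},&t<-1,\end{cases}
\]
is a positive eigenfunction with eigenvalue $k^2$, so it is the ground state. This proves \eqref{eq:well}.

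Normalize $w_k$ in $L^2$, and take $\alpha=0$ on $[-1,0]$ and $\alpha=1$ elsewhere. Direct integration gives
\[
Q=\frac{\cos^2k}{1+k\tan k},\qquad P_0=k^2-\lambda Q=\frac{k^3\tan k}{1+k\tan k}.
\]
Truncating the left tail and adding a short descent after zero gives profiles whose values approach this pair. Continuity of $\FF_*$ gives $\FF_*(Q)\le P_0$. Inequality \eqref{eq:well} is preserved under mixtures and gives the reverse bound. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abel, D., Arumugam, D., Asadi, K., Jinnai, Y., Littman, M. L., \& Wong, L. L. S. (2019). State abstraction as compression in apprenticeship learning. \emph{Proceedings of AAAI, 33}.

Berg, I. D. (1975). On approximation of normal operators by weighted shifts. \emph{Michigan Mathematical Journal, 21}, 377--383.

Berger, T. (1971). \emph{Rate distortion theory}. Prentice-Hall.

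Conradie, G., Boull\'e, N., Loiseau, J.-C., Brunton, S. L., \& Colbrook, M. J. (2026). Trustworthy Koopman operator learning: Invariance diagnostics and error bounds. arXiv:2603.15091.

Delimpaltadakis, G., \& Gleizer, G. (2025). An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

Haagerup, U., \& de la Harpe, P. (1992). The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proceedings of the American Mathematical Society, 115}, 371--379.

Han, T. S. (2003). \emph{Information-spectrum methods in information theory}. Springer.

Hauser, T., \& H\"olz, J. (2025). Entropy based lower dimension bounds for finite-time prediction of Dynamic Mode Decomposition algorithms. arXiv:2504.20269.

Kieffer, J. C. (1991). Strong converses in source coding relative to a fidelity criterion. \emph{IEEE Transactions on Information Theory, 37}, 257--262.

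Kumar, M., \& Kargaran, S. (2026a). Prediction limits and Koopman closure of geometry-induced soft state abstractions. arXiv:2609.32652.

Kumar, M., \& Kargaran, S. (2026b). A hierarchy of risk certificates for representation-based prediction. arXiv:2611.33333.

Mardt, A., Pasquali, L., Wu, H., \& No\'e, F. (2018). VAMPnets for deep learning of molecular kinetics. \emph{Nature Communications, 9}, 5.

M\"uller, M. M., Luo, Y., \& Barber, R. F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.

Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes. \emph{Proceedings of FOCS}, 369--376.

Nikolski, N. K. (2002). \emph{Operators, functions, and systems: An easy reading} (Vols.\ 1--2). American Mathematical Society.

Shields, P. C. (1996). \emph{The ergodic theory of discrete sample paths}. American Mathematical Society.

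Singh, S. P., Jaakkola, T., \& Jordan, M. I. (1995). Reinforcement learning with soft state aggregation. \emph{Advances in Neural Information Processing Systems, 7}.

Voiculescu, D. (1991). Entropy of dynamical systems and perturbations of operators. \emph{Ergodic Theory and Dynamical Systems, 11}, 779--786; Part II, \emph{Houston Journal of Mathematics, 17}, 651--661.

Voiculescu, D. (2018). Commutants mod normed ideals. arXiv:1810.12497.
\endgroup
\end{document}
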